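\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[round,authoryear]{natbib}
\usepackage{sectsty}
\sectionfont{\centering\normalfont\scshape}
\subsectionfont{\centering\normalfont}

\newtheorem{theorem}{{\sc Theorem}}
\newtheorem{defn}{{\sc Definition}}
\newenvironment{proof}{\noindent {\sl Proof\/}:\enspace}
{\hfill $\blacksquare$ \vspace{12pt}}

\begin{document}

\title{\textbf{Symmetric reduced form voting: a direct proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lang and Mishra showed that $2(n+1)$ linear inequalities describe the interim allocation probabilities of symmetric voting rules with $n$ agents and two alternatives. We give a short constructive proof, valid for every exchangeable prior under which both types of agent have positive probability. Following Neyman and Pearson, we adjust a randomized majority rule and a randomized anti-majority rule so that each gives one type its target probability. The inequalities say that the other type's target lies between what the two rules deliver, so a mixture meets both targets. The same construction recovers Lang and Mishra's decomposition into qualified majority and anti-majority rules, and their characterizations for monotone and for unanimous rules.
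\end{abstract}

\section{Introduction}

A designer who optimizes over interim allocation probabilities needs to know that some mechanism delivers the solution. For the sale of a single object, \citet{B91} gives the exact conditions. \citet{LM24} give them for a vote between two alternatives, $a$ and $b$. In both problems it is easy to see why the conditions are necessary. The work lies in the converse: {\sl given interim probabilities that pass the test, how do we find a mechanism that generates them?}

In the voting problem, each of $n$ agents is an $a$-type or a $b$-type, according to the alternative she prefers. The prior is exchangeable, both types have positive probability, and a voting rule depends only on the number of $a$-types. The reduced form of a rule is a pair $(Q(a),Q(b))$, where $Q(x)$ is the probability that $a$ is chosen conditional on a given agent having type $x$. The main theorem of \citet{LM24} characterizes these pairs by $2(n+1)$ linear inequalities.

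Their proof compares two polygons.\footnote{Theorem numbers, equation numbers and descriptions of their proofs refer to the arXiv version of their paper.} It first finds the extreme points of the implementable set by solving a family of linear programs. It then shows that these are vertices of the inequality system. Finally, it excludes every other vertex by a case analysis over pairs of binding constraints.

We construct the voting rule instead. Holding $Q(b)$ fixed makes the problem one dimensional. We take a majority rule and an anti-majority rule, each randomized at its quota so that it delivers $Q(b)$ exactly. One of the inequalities says that the first rule delivers at least $Q(a)$, and another says that the second delivers at most $Q(a)$. We mix the two rules, and the proof is complete. It needs no extreme points, no separation or duality theorem, no change of variables, and no division into cases. It also covers priors without full support.

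The theorems below are all due to Lang and Mishra. Randomizing at a cutoff to meet a prescribed probability is the device of \citet{NP33} in hypothesis testing. Our contribution is to observe that this device proves the voting theorems in a few lines. We use no result of either paper.

Section \ref{sec:model} sets up the notation, and Section \ref{sec:red} contains the entire proof of the main theorem. Sections \ref{sec:mon} and \ref{sec:unan} treat monotone and unanimous rules, with proofs in Appendix \ref{sec:app}. Section \ref{sec:lit} discusses earlier work and other routes to the result.

\section{The model}
\label{sec:model}

There are $n \ge 2$ agents, each of type $a$ or type $b$.

{\sc Exchangeable prior.} The distribution of type profiles is invariant under permutations of the agents. Write $B(k)$ for the probability that exactly $k$ agents are $a$-types, and $\pi$ for the probability that a given agent is an $a$-type. Thus
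\begin{align*}
\sum_{k=0}^n kB(k) = n\pi \qquad \textrm{and} \qquad \sum_{k=0}^n (n-k)B(k) = n(1-\pi).
\end{align*}
We assume $0<\pi<1$, so that we can condition on either type. Some of the $B(k)$ may be zero.

{\sc Voting rule.} A (symmetric) {\sl voting rule} is a map $q:\{0,\ldots,n\} \rightarrow [0,1]$. When there are $k$ agents of type $a$, it picks $a$ with probability $q(k)$. Its {\sl reduced form} $Q_q$ is given by
\begin{align*}
Q_q(a) = \frac{1}{n\pi}\sum_{k=0}^n k\,q(k)B(k), \qquad
Q_q(b) = \frac{1}{n(1-\pi)}\sum_{k=0}^n (n-k)\,q(k)B(k).
\end{align*}
The map $q \mapsto Q_q$ is linear, and the constant rule $c$ has reduced form $(c,c)$. In particular, the rule $1-q$ has reduced form $(1-Q_q(a),1-Q_q(b))$.

\section{Reduced form implementation}
\label{sec:red}

\begin{defn}
A voting rule $q$ {\bf implements} a pair $Q=(Q(a),Q(b))$ if $Q_q=Q$. The pair is {\bf reduced form implementable} if some voting rule implements it.
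\end{defn}

We begin with the necessary conditions, derived as in \citet{LM24}. For $j \in \{0,\ldots,n\}$, put
\begin{align*}
L_j(Q) := (n-j)\pi Q(a) - j(1-\pi)Q(b).
\end{align*}
Since $(n-j)k-j(n-k)=n(k-j)$, every voting rule $q$ satisfies
\begin{align}
L_j(Q_q) = \sum_{k=0}^n (k-j)\,q(k)B(k). \label{eq:id}
\end{align}
Because $0 \le q(k) \le 1$, every implementable $Q$ therefore satisfies
\begin{align}
\sum_{k=0}^j (k-j)B(k) \;\le\; L_j(Q) \;\le\; \sum_{k=j}^n (k-j)B(k) \qquad \forall~j \in \{0,\ldots,n\}. \label{eq:main}
\end{align}
The upper and lower bounds are inequalities (3) and (4) of their Theorem 1.

Say that $q$ has {\sl cutoff} $j$ if $q(k)=0$ for $k<j$ and $q(k)=1$ for $k>j$, with $q(j)$ arbitrary. By (\ref{eq:id}), if $q$ has cutoff $j$, then $q$ attains the $j$-th upper bound in (\ref{eq:main}) and $1-q$ attains the $j$-th lower bound.

\begin{theorem}[Lang and Mishra]
\label{theo:main}
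A pair $Q \in \mathbb{R}^2$ is reduced form implementable if and only if it satisfies (\ref{eq:main}).
\end{theorem}

\begin{proof}
Necessity was shown above. Suppose $Q$ satisfies (\ref{eq:main}). For $j=n$, this says $0 \le Q(b) \le 1$.

Start from the constant rule $q=1$, and lower $q(0),q(1),\ldots,q(n-1)$ continuously to zero, one after another. Every rule on this path has a cutoff less than $n$, and $Q_q(b)$ moves continuously from $1$ to $0$. So it takes both of the values $Q(b)$ and $1-Q(b)$. Hence there are rules $r$ and $s$ with
\begin{align*}
Q_r(b) = Q_s(b) = Q(b),
\end{align*}
where $r$ has a cutoff $j<n$ and $1-s$ has a cutoff $i<n$.

Since $r$ attains the $j$-th upper bound and $s$ attains the $i$-th lower bound,
\begin{align}
(n-j)\pi\,\big[Q_r(a)-Q(a)\big] &= L_j(Q_r)-L_j(Q) \ge 0, \label{eq:r} \\
(n-i)\pi\,\big[Q_s(a)-Q(a)\big] &= L_i(Q_s)-L_i(Q) \le 0. \label{eq:s}
\end{align}
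Thus $Q(a)=\theta Q_r(a)+(1-\theta)Q_s(a)$ for some $\theta \in [0,1]$, and the voting rule $\theta r+(1-\theta)s$ implements $Q$.
\end{proof}

For an illustration, take three independent agents with $\pi=\frac12$. Then
\begin{align*}
Q_q(a)=\tfrac14\big(q(1)+2q(2)+q(3)\big), \qquad Q_q(b)=\tfrac14\big(q(0)+2q(1)+q(2)\big).
\end{align*}
Let the target be $Q(a)=\frac58$ and $Q(b)=\frac38$. Matching $Q(b)$ gives $r=(0,\frac14,1,1)$ and $s=(1,\frac14,0,0)$, with $Q_r(a)=\frac{13}{16}$ and $Q_s(a)=\frac{1}{16}$. So $\theta=\frac34$, and the rule $(\frac14,\frac14,\frac34,\frac34)$ implements the target.

The original proof of Theorem \ref{theo:main} rests on a decomposition into deterministic rules. Here that decomposition can be read off the construction.

\begin{defn}
For $j \in \{0,\ldots,n\}$, the {\bf qualified majority} with quota $j$ is the rule $q^j$ that equals $1$ for $k \ge j$ and $0$ for $k<j$. The {\bf qualified anti-majority} with quota $j$ is $1-q^j$.
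\end{defn}

\begin{theorem}[Lang and Mishra]
\label{theo:ext}
Each voting rule has the same reduced form as some mixture of qualified majorities and qualified anti-majorities. Two of each kind, with consecutive quotas, are enough.
\end{theorem}

\begin{proof}
A rule $q$ with cutoff $j<n$ equals $q(j)\,q^j+(1-q(j))\,q^{j+1}$. Apply this to $r$ and to $1-s$ in the proof of Theorem \ref{theo:main}.
\end{proof}

\section{Monotone reduced form implementation}
\label{sec:mon}

A voting rule is {\sl monotone} if $q(k)$ is nondecreasing in $k$. In our construction, $r$ is monotone but $s$ need not be. When $Q(a) \ge Q(b)$, the constant rule $Q(b)$ can take the place of $s$. This gives Theorem 3 of \citet{LM24}.

\begin{theorem}[Lang and Mishra]
\label{theo:mon}
For $Q \in \mathbb{R}^2$, the following are equivalent.
\begin{enumerate}
\item[(i)] Some monotone voting rule implements $Q$.
\item[(ii)] Some voting rule implements $Q$, and $Q(a) \ge Q(b)$.
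\item[(iii)] The upper bounds in (\ref{eq:main}) hold, and $Q(a) \ge Q(b)$.
\item[(iv)] Some mixture of qualified majorities and the constant rule $0$ implements $Q$.
\end{enumerate}
\end{theorem}

\section{Unanimity constraints}
\label{sec:unan}

{\sl Unanimity} requires $q(0)=0$ and $q(n)=1$. For a unanimous rule $q$, let $q^*$ be the unanimous rule that agrees with $1-q$ on $\{1,\ldots,n-1\}$. For $j \in \{1,\ldots,n\}$, Lang and Mishra call $q^j$ a {\sl u-qualified majority} and $(q^j)^*$ a {\sl u-qualified anti-majority}. Running our construction with $q^*$ in place of $1-q$ gives their Theorems 4 and 5 together.

\begin{theorem}[Lang and Mishra]
\label{theo:unan}
Some unanimous voting rule implements $Q \in \mathbb{R}^2$ if and only if, for all $j \in \{0,\ldots,n\}$,
\begin{align}
jB(0)+(n-j)B(n)+\sum_{k=0}^j (k-j)B(k) \;\le\; L_j(Q) \;\le\; \sum_{k=j}^n (k-j)B(k). \label{eq:unan}
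\end{align}
In that case, some mixture of u-qualified majorities and u-qualified anti-majorities implements $Q$.
\end{theorem}

\section{Relation to the literature}
\label{sec:lit}

The only earlier proof of Theorem \ref{theo:main} that we know of is that of \citet{LM24}. Border's theorem, by contrast, has several. \citet{HR15} give a simple approach to it, and \citet{CDW11} a constructive one. \citet{GNR18} show that public project problems with heterogeneous agents admit no tractable characterization of this kind unless the polynomial hierarchy collapses. Symmetry leaves only two interim probabilities, and our proof depends on this.

The source of our method is hypothesis testing. Conditional on a given agent having type $b$, the number of $a$-types has distribution $(n-k)B(k)/(n(1-\pi))$. Conditional on type $a$, it has distribution $kB(k)/(n\pi)$. A voting rule is a randomized test of the first distribution against the second, with size $Q_q(b)$ and power $Q_q(a)$. The likelihood ratio increases in $k$. So $r$ is a likelihood ratio test of size $Q(b)$, and (\ref{eq:r}) is the comparison that proves the lemma of \citet{NP33}. The point we exploit is that this comparison needs only one inequality about $Q$, and so applies before we know that $Q$ comes from a rule.

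The convexity of the set of size--power pairs, its symmetry under $q \mapsto 1-q$, and the comparison with a constant test that we use in Section \ref{sec:mon} are also classical; see \citet[Section 3.2]{LR05}. \citet{T26} gives a recent treatment of optimal power through duality. We have not seen the testing argument applied to reduced form voting.

Convex geometry offers another route to Theorem \ref{theo:main}. The implementable set is a sum of line segments, that is, a zonotope \citep[Lecture 7]{Z95}. After a change of coordinates, it is the lift zonoid of $B$ in the sense of \citet{KM98}. One can compute its support function, in the manner of \citet{GK23}, apply the separating hyperplane theorem, and then argue that the $2(n+1)$ directions in (\ref{eq:main}) account for all the others. Alternatively, one can appeal to the description of the facets of a zonotope, treating separately the case where the set has no interior. Each of these arguments relies on a general theorem about convex sets and leaves the implementing rule still to be found. The proof in Section \ref{sec:red} produces the rule, and uses only the intermediate value property of a piecewise linear function.

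\appendix

\section{Missing proofs}
\label{sec:app}

\subsection{Proof of Theorem \ref{theo:mon}}

\begin{proof}
(i) $\Rightarrow$ (ii). This step follows \citet{LM24}. Let $q$ be monotone. Since $\sum_k (k-n\pi)B(k)=0$,
\begin{align*}
n\pi(1-\pi)\big[Q_q(a)-Q_q(b)\big] = \sum_{k=0}^n (k-n\pi)\big[q(k)-q(\lfloor n\pi \rfloor)\big]B(k),
\end{align*}
and every term on the right is nonnegative.

(ii) $\Rightarrow$ (iii). This is the necessity of (\ref{eq:main}).

(iii) $\Rightarrow$ (iv). The upper bounds for $j=n$ and $j=0$ say $Q(b) \ge 0$ and $Q(a) \le 1$. Hence $Q(b) \in [0,1]$, and we can choose $r$ as in the proof of Theorem \ref{theo:main}. Inequality (\ref{eq:r}) uses only an upper bound, so $Q(b) \le Q(a) \le Q_r(a)$. A mixture of $r$ and the constant rule $Q(b)$ therefore implements $Q$. The former is a mixture of two qualified majorities, and the latter is a mixture of $q^0$ and the constant rule $0$.

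(iv) $\Rightarrow$ (i). A mixture of monotone rules is monotone.
\end{proof}

\subsection{Proof of Theorem \ref{theo:unan}}

\begin{proof}
By (\ref{eq:id}), changing $(q(0),q(n))$ from $(1,0)$ to $(0,1)$ raises $L_j(Q_q)$ by $jB(0)+(n-j)B(n)$. Every unanimous rule arises from such a change, so the necessity of (\ref{eq:unan}) follows from that of (\ref{eq:main}). If $q$ is unanimous, this change turns $1-q$ into $q^*$. So if $q$ also has cutoff $j$, then $q^*$ attains the $j$-th lower bound in (\ref{eq:unan}).

Now suppose $Q$ satisfies (\ref{eq:unan}). For $j=n$, this says $0 \le Q(b) \le \beta$, where $\beta:=1-B(0)/(1-\pi)$. Start from $q=q^1$ and lower $q(1),\ldots,q(n-1)$ continuously to zero, one after another. Every rule on this path is unanimous and has a cutoff in $\{1,\ldots,n-1\}$. Along it, $Q_q(b)$ moves from $\beta$ to $0$, and $Q_{q^*}(b)$ moves from $0$ to $\beta$. Hence there are unanimous rules $r$ and $s$, with $r$ and $s^*$ on the path, such that $Q_r(b)=Q_s(b)=Q(b)$.

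Let $j,i \in \{1,\ldots,n-1\}$ be cutoffs of $r$ and $s^*$. Then (\ref{eq:r}) and (\ref{eq:s}) hold by (\ref{eq:unan}), so a mixture of $r$ and $s$ implements $Q$, and this mixture is unanimous. Finally, $r$ is a mixture of $q^j$ and $q^{j+1}$, and $s$ is a mixture of $(q^i)^*$ and $(q^{i+1})^*$.
\end{proof}

\end{document}
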